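# On randomized classification trees with small coefficients: superlinear VC dimension, margins and sparsity penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate randomized classification trees use logistic splits whose steepness is fixed in advance and whose coefficients lie in a box. For $p$ inputs and depth $D$, Amaldi, Consolo and Manno gave a lower bound of order $p2^D$ on their VC dimension by taking the steepness large. We obtain an asymptotically larger bound with no steep splits at all. For $D\ge 8$ and $p\ge 450D$, we construct $\Omega(p2^D\min\{D,\log p,p/D\})$ binary points which are shattered, for every steepness, by trees with arbitrarily small coefficients. When moreover $\log p=\Theta(D)$, it follows that the VC dimension on binary inputs is $\Theta(pD2^D)$, and that no positive budget on the $l_1$, $l_\infty$ or concave approximate $l_0$ penalties lowers its order. We also determine the cost in terms of margin. For fixed steepness, inputs in $[0,1]^p$, $450D\log D\le p\le 2^{O(D)}$, and $b$ between a constant multiple of $D\log p$ and $p^{O(1)}$, the largest set shattered with margin $2^{-b}$ has $\Theta(p2^D\log b)$ points. Finally, the construction gives VC dimension $\Omega(np\log n)$ for networks with one hidden layer of $n$ tanh units, $p\ge n\log n$ binary inputs and arbitrarily small weights.

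*Keywords:* Machine Learning, randomized classification trees, VC dimension, margin, sparsity

## 1. Introduction

In a randomized classification tree, an input vector chooses its branch at each node at random, with a probability given by a logistic function of the features. These models are closely related to hierarchical mixtures of experts [1], and their smooth dependence on the parameters makes them suitable for continuous optimization.

In [2, 3] Blanquero et al. formulate the training of such trees as a nonlinear program and promote sparsity through $l_1$ and $l_\infty$ penalties. In [4] Amaldi, Consolo and Manno replace these penalties with concave approximations of the $l_0$ "norm", and study the Vapnik–Chervonenkis (VC) dimension of what they call Multivariate Randomized Classification Trees (MRCTs). For depth $D$ and $p$ inputs they give the lower bound $2^{D-1}(p-D+3)$, under mild conditions on $p-D$. Building on [5, 6], they also give the upper bound $O(2^{4(D-1)}p^2)$.

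The lower bound of [4] comes from imitating a deterministic tree, and its proof takes the steepness $\gamma$ of the logistic function at least of order $p^2$. In the training problem, however, $\gamma$ is a constant, the coefficients lie in $[-1,1]$, and the penalties push them toward zero. One might expect such trees to have a much smaller VC dimension than deterministic ones, for which it is $O(p2^D)$.

We show that the opposite is true. Our main results, all for two classes and $D\ge8$, are the following.

* If $p\ge450D$, there is a set of $\Omega(p2^D\min\{D,\log p,p/D\})$ binary points which is shattered for every $\gamma>0$ and within every neighbourhood of the zero coefficient vector (Proposition 4). This exceeds the bound of [4], and the VC dimension of deterministic trees, by an unbounded factor as $D$ and $p/D$ grow.
* If in addition $\log p=\Theta(D)$, the VC dimension on binary inputs is $\Theta(pD2^D)$ for every $\gamma>0$ (Proposition 6). This remains true under any positive budget on the penalties of [3, 4] (Proposition 9).
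* For fixed $\gamma$, inputs in $[0,1]^p$, $450D\log D\le p\le2^{O(D)}$ and $C_\gamma D\log p\le b\le p^{O(1)}$, the largest set shattered with margin $2^{-b}$ has size $\Theta(p2^D\log b)$ (Proposition 8). In this range, each coefficient stores $\Theta(\log\log(1/\varepsilon))$ labels at margin $\varepsilon$.

Section 2 recalls the model. Section 3 reviews related bounds and presents the construction, and Section 4 contains the upper bounds. In Section 5 we turn to sparsity penalties and to neural networks. Section 6 discusses what remains open.

## 2. Randomized classification trees

We follow [2, 4], with class labels $\pm1$. Logarithms are in base 2, and $[n]=\{1,\dots,n\}$.

An MRCT of depth $D$ is a maximal binary tree with a set $\tau_B$ of $2^D-1$ branch nodes and a set $\tau_L$ of $2^D$ leaves. At $t\in\tau_B$, an input $\mathbf x$ goes left with probability $F_\gamma(v_t(\mathbf x))$, where

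$$
F_\gamma(v)=\frac1{1+e^{-\gamma v}},\qquad v_t(\mathbf x)=\frac1p\sum_{j=1}^pa_{jt}x_j-\mu_t,\qquad a_{jt},\mu_t\in[-1,1].
\tag{1}
$$

Each leaf $t$ carries a value $c_t\in[-1,1]$, the difference between the probabilities it assigns to the classes $+1$ and $-1$. Our lower bounds only use $c_t=\pm1$, while our upper bounds for MRCTs allow the whole interval.

The *score* $f(\mathbf x)$ is the expected value of the leaf reached by $\mathbf x$. The predicted class is $+1$ if and only if $f(\mathbf x)>0$. If $t$ has left child $t'$ and right child $t''$, the scores of the corresponding subtrees satisfy

$$
f_t=\frac{1+g_t}2f_{t'}+\frac{1-g_t}2f_{t''},\qquad g_t(\mathbf x)=\tanh\Big(\frac\gamma2v_t(\mathbf x)\Big).
\tag{2}
$$

Let $H_\gamma$ be the set of all scores, for given $D$ and $p$. A finite set $X$ is *shattered* by $H_\gamma$ if every labelling $y:X\to\{\pm1\}$ is predicted by some $f\in H_\gamma$. The VC dimension is the largest size of a shattered set. We say that $X$ is shattered *with margin* $\varepsilon>0$ if $f$ can always be chosen so that $y(\mathbf x)f(\mathbf x)\ge\varepsilon$ on $X$.

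Shrinking the box has the same effect as reducing the steepness, as is immediate from (1).

**Observation 1.** *For $0<\eta\le1$, the scores of the trees with steepness $\gamma$ and all $|a_{jt}|,|\mu_t|\le\eta$ form exactly the set $H_{\gamma\eta}$.*

## 3. Lower bounds for arbitrarily small coefficients

Superlinear VC dimension is well known for models with hard splits or large weights. In [7, 8] it is shown that threshold networks with $W$ weights can have VC dimension $\Omega(W\log W)$, and in [9] that deep sigmoidal networks can reach $\Omega(W^2)$. In [10] unions of $k$ halfspaces in $\mathbb R^p$, $p\ge4$, are proved to have VC dimension $\Omega(pk\log k)$. Since an MRCT can average many steep splits, this yields $\Omega(pD2^D)$ on real inputs, provided that $\gamma$ may be taken as large as needed.

Less is known for small weights. In [11] the authors prove lower bounds *linear* in the number of parameters for two-layer networks with arbitrarily small weights. We know of no earlier superlinear bound under this restriction, either for those networks or for MRCTs. In [12, 13] the size of the weights is shown to control the number of points shattered with a given margin, so tiny margins are to be expected. Tiny margins are also exploited in [14], where sigmoidal circuits with polynomially bounded weights simulate threshold-of-majority circuits with polynomial overhead.

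As in [7, 8, 15], we store several labels in one coefficient and use a unit vector to select that coefficient. Those works recover the labels with threshold units. We recover them from an exact algebraic identity for the logistic function (Section 3.1). The recursion of [4, 16] sends different points to different subtrees, which small coefficients cannot do. We replace it with inclusion–exclusion (Section 3.2).

Throughout this section we fix $\gamma>0$ and set

$$
\gamma_0=\min\{\gamma,1\},\qquad \omega=\frac{\gamma_0}{2p},\qquad \delta=\frac\omega2 .
$$

A *gate* is a function $\tanh(\mathbf w^T\mathbf x)$ with $\|\mathbf w\|_\infty\le\omega$. Every gate equals $g_t$ for feasible coefficients $a_{jt}$ and $\mu_t=0$.

**Observation 2.** *Let $D\ge3$. If $h$ is a sum of at most $2^{D-3}$ products of three gates, then $2^{3-D}h\in H_\gamma$.*

Indeed, take a tree of depth 3 in which all nodes of the same level use the same gate. Give a leaf the value $+1$ or $-1$ according to whether its path has an even or odd number of right turns. By (2), the score is the product of the three gates. Above $2^{D-3}$ such trees, $D-3$ levels with zero coefficients compute the average. Missing products are supplied by the zero gate. Both classes occur among the leaves, as the formulation of [2] requires.

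A group of inputs is *one-hot* on a set of points if, at each point, one of these inputs equals 1 and the others equal 0. Since $\delta<\tanh\omega$, taking inverse hyperbolic tangents as weights gives the following.

**Observation 3.** *On such a set, any function with values in $[-\delta,\delta]$ which depends only on the active input of one one-hot group is a gate.*

### 3.1. Storing several labels in one coefficient

Let $B,J\ge1$ be integers, put $d=2^B$ and $L=Bd$, and suppose that $BL+J\le p$. We use one one-hot group indexed by $(i,k)\in[B]\times[L]$ and another indexed by $j\in[J]$. They define a set $Y$ of $BLJ$ binary points, which we denote by $(i,k,j)$. Let

$$
E=\Big(\frac{8L^3}{\delta^2}\Big)^d,\qquad \kappa=\frac{\delta}{2LE}.
$$

Listing the labels directly would take $BL$ products of two gates, one for each pair $(i,k)$. The next result saves a factor of $B/2$.

**Proposition 1.** *For every $y:Y\to\{\pm1\}$ there is a function $\Phi$ on $Y$ with $\delta/4\le y\Phi\le1$ such that, whenever $|\lambda|\le\kappa^2$, the function $\lambda\Phi$ is a sum of $2L$ products of two gates.*

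*Proof.* We first encode the labels. Index the $d$ numbers $0,\delta/d,\dots,(d-1)\delta/d$ as $\zeta_\sigma$, with $\sigma\in\{\pm1\}^B$. For $l\in[L]$ and $j\in[J]$, let $\zeta_{lj}$ be the number indexed by $\sigma=(y(i,l,j))_{i\in[B]}$. For $i\in[B]$, let $V_i$ be the polynomial of degree less than $d$ such that

$$
(1-\zeta_\sigma^2)V_i(\zeta_\sigma)=\sigma_i\qquad\text{for all }\sigma .
$$

Dividing the polynomial $V_i(s)(1-s\zeta_\sigma)$ by $s-\zeta_\sigma$ leaves the remainder $\sigma_i$. Hence

$$
V_i(s)\,\frac{1-s\zeta_\sigma}{s-\zeta_\sigma}=\frac{\sigma_i}{s-\zeta_\sigma}+Q_{i,\sigma}(s),
\tag{3}
$$

where $Q_{i,\sigma}$ is a polynomial of degree less than $d$.

Next, for $k,l\in[L]$, define

$$
s_{kl}=\frac2\delta\big(1+4L(k-l)\big),\qquad
\Phi(i,k,j)=\sum_{l=1}^L\frac{y(i,l,j)}{s_{kl}-\zeta_{lj}} .
\tag{4}
$$

The denominator of the term $l=k$ lies in $[1/\delta,2/\delta]$. This term therefore has the sign of $y(i,k,j)$ and absolute value in $[\delta/2,\delta]$. For $l\ne k$ we have $|s_{kl}-\zeta_{lj}|\ge(8L-2)/\delta-\delta\ge4L/\delta$, so the other terms contribute at most $\delta/4$ in total. Thus $\delta/4\le y\Phi\le1$.

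We now express $\Phi$ through gates. Since $|1/s_{kl}|\le\delta$ and $|\zeta_{lj}|\le\delta$, the function

$$
G_l(i,k,j)=\tanh\Big(\operatorname{artanh}\frac1{s_{kl}}-\operatorname{artanh}\zeta_{lj}\Big)=\frac{1-s_{kl}\zeta_{lj}}{s_{kl}-\zeta_{lj}}
\tag{5}
$$

is a gate for every $l\in[L]$. The second equality is the addition formula for $\tanh$. Summing (3) over $l$ gives

$$
\sum_{l=1}^LV_i(s_{kl})\,G_l(i,k,j)=\Phi(i,k,j)+R_{ij}(k).
\tag{6}
$$

Because $s_{kl}$ is affine in $k$, each $R_{ij}$ is a polynomial in $k$ of degree less than $d$. It is therefore determined by $d$ of its $L=Bd$ values, and this is the source of the saving. Let $\Lambda_1,\dots,\Lambda_d$ be the Lagrange basis polynomials for the nodes $1,\dots,d$. Then

$$
\lambda\Phi=\sum_{l=1}^L\big[\lambda V_i(s_{kl})\big]G_l
+\sum_{i'=1}^B\sum_{h=1}^d\Big[-\frac\lambda\kappa\,\mathbb 1_{i=i'}\,\Lambda_h(k)\Big]\big[\kappa R_{i'j}(h)\big].
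\tag{7}
$$

There are $L+Bd=2L$ products. Each factor in square brackets depends only on $(i,k)$ or only on $j$. By Observation 3, it remains to bound these factors by $\delta$.

We have $|s_{kl}-\zeta_\sigma|\le8L^2/\delta$ and $|V_i(\zeta_\sigma)|\le2$, and the numbers $\zeta_\sigma$ are at least $\delta/L$ apart. Lagrange's formula yields

$$
|V_i(s_{kl})|\le2d\,(8L^3/\delta^2)^{d-1}\le E .
$$

Evaluating (6) at $k=h\le d$ gives $|R_{ij}(h)|\le LE+1\le2LE$. Finally, $|\Lambda_h(k)|\le L^{d-1}\le E$. Since $|\lambda|\le\kappa^2\le\kappa$ and $2LE\kappa=\delta$, all bracketed factors have absolute value at most $\delta$. ∎

### 3.2. Selecting a subtree without steep splits

To fill a deep tree we need many copies of $Y$. We address them through $q$ further inputs. Let $Z$ be the family of $r$-element subsets of $[q]$, identified with their indicator vectors.

**Proposition 2.** *Let $r$ be odd and $\nu=\omega/(r(r+1))$. For $U\subseteq[q]$, consider the gate $g_U(z)=\tanh(\nu|U\cap z|)$. There is a number $\Delta$ with $|\Delta|\ge\nu^r2^{-r-1}$ such that*

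$$
\sum_{U\subseteq S}(-1)^{r-|U|}g_U(z)=\Delta\,\mathbb 1_{z=S}\qquad\text{for all }S,z\in Z.
\tag{8}
$$

*Proof.* If $z\ne S$, choose an element of $S\setminus z$. Adding it to $U$ or removing it from $U$ does not change $g_U(z)$, so the terms cancel in pairs.

If $z=S$, the sum is the finite difference

$$
\Delta=\sum_{u=0}^r(-1)^{r-u}\binom ru\tanh(\nu u).
$$

By the mean value theorem for finite differences, $\Delta=\nu^r\tanh^{(r)}(\xi)$ for some $\xi$ with $0<\xi<r\nu\le1/(r+1)$. Put $\phi_n=\pi(n+\frac12)$. Differentiating the expansion $\tanh\xi=\sum_{n\ge0}2\xi/(\xi^2+\phi_n^2)$ gives

$$
\tanh^{(r)}(\xi)=2(-1)^r\,r!\sum_{n\ge0}\operatorname{Re}\,(\xi+\mathrm i\phi_n)^{-r-1}.
$$

As $r+1$ is even, the $n$-th real part equals

$$
(-1)^{(r+1)/2}\,|\xi+\mathrm i\phi_n|^{-r-1}\cos\big((r+1)\arctan(\xi/\phi_n)\big).
$$

The angle is at most $2/\pi<\pi/3$, so every cosine is at least $1/2$ and all terms have the same sign. Keeping only $n=0$, for which $|\xi+\mathrm i\phi_0|<2$, we obtain $|\tanh^{(r)}(\xi)|\ge2^{-r-1}$. ∎

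Identity (8) uses $2^r$ gates for one address. However, the proper subsets $U$ are shared among addresses, and for $q\gg r$ there are far fewer of them than addresses.

### 3.3. The shattered set

We call an integer $B\ge1$ *admissible* if

$$
D\ge2B+6\qquad\text{and}\qquad p\ge300B(4^B+D).
\tag{9}
$$

**Proposition 3.** *If $B$ is admissible, there is a set $X\subseteq\{0,1\}^p$, independent of $\gamma$, with*

$$
|X|\ge\frac{B\,p\,2^D}{96},
$$

*which is shattered by $H_\gamma$ for every $\gamma>0$. The margin is at least $2^{-b_0}$, where $b_0=C(2^B+D)\log(p/\gamma_0)$ and $C$ is an absolute constant.*

*Proof.* We begin by choosing $r$ and $q$. Let $L=B2^B$, $A=B+2$ and $M=2^D/(24L)$. Since $B(B+2)\le2^{B+1}$, the first inequality in (9) gives $M\ge A$. We may therefore take the largest odd $r$ with $\binom{Ar}r\le M$, and then the largest $q$ with $N:=\binom qr\le M$. Thus $q\ge Ar\ge3r$, and

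$$
M<\binom{q+1}r\le2N .
$$

We check that there are enough inputs. From $2^r\le\binom{Ar}r\le2^D$ we get $r\le D$. The maximality of $r$ gives

$$
(q/r)^r\le M<\binom{A(r+2)}{r+2}\le(eA)^{r+2},
$$

so $q\le eA\cdot r(eA)^{2/r}$. The right-hand side is convex in $r$, and is therefore bounded by the larger of its values at $r=1$ and $r=D$. Using $eA\le2^D$ and $A\le3B$, we find

$$
q\le\max\{(eA)^3,\,4eAD\}\le\max\{543B^3,\,33BD\}.
$$

As $B\le2^{B-1}$, it follows that $q+BL\le137B4^B+33BD\le p/2$. Set $J=p-q-BL$ and $X=Z\times Y$. Then

$$
|X|=NBLJ\ge\frac M2\,BL\,\frac p2=\frac{Bp2^D}{96}.
$$

Now fix a labelling $y$ of $X$. For $S\in Z$, let $\Phi_S$ be the function given by Proposition 1 for the labelling $y(S,\cdot)$ of $Y$. Put $\lambda=2^{-D}\kappa^2\operatorname{sgn}\Delta$. Multiplying (8) by $\lambda\Phi_S$ and summing over $S$ gives

$$
\lambda\Delta\,\Phi_z=\sum_{S\in Z}g_S(z)\,\lambda\Phi_S+\sum_{|U|<r}g_U(z)\,\lambda\Psi_U,
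\qquad
\Psi_U=(-1)^{r-|U|}\sum_{S\in Z,\;S\supseteq U}\Phi_S .
\tag{10}
$$

By Proposition 1, the first sum consists of $2LN$ products of three gates.

In the second sum we have $|\Psi_U|\le N\le2^D$, and hence $|\lambda\Psi_U|\le\kappa^2\le\delta^2$. By Observation 3,

$$
\lambda\Psi_U(i,k,j)=\sum_{i',k'}\big[\delta\,\mathbb 1_{(i,k)=(i',k')}\big]\big[\lambda\Psi_U(i',k',j)/\delta\big]
$$

is a sum of $BL$ products of two gates. For $1\le u\le r$ we have

$$
\binom q{u-1}\Big/\binom qu=\frac u{q-u+1}\le\frac1{B+1}.
$$

Summing a geometric series shows that at most $N/B$ sets $U$ have $|U|<r$. The second sum in (10) thus consists of at most $LN$ products of three gates.

In total there are at most $3LN\le3LM=2^{D-3}$ products. By Observation 2, some $f\in H_\gamma$ equals $2^{3-D}\lambda\Delta\,\Phi_z(i,k,j)$ at every point $(z,i,k,j)$ of $X$. Therefore

$$
yf\ge2^{1-2D}\kappa^2|\Delta|\,\delta>0\qquad\text{on }X .
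$$

Since $L,r\le p$ and $r\le D$, we have $\log(1/\kappa)=O(2^B\log(p/\gamma_0))$ and $\log(1/|\Delta|)=O(D\log(p/\gamma_0))$. This gives the stated margin. ∎

Taking $B$ as large as possible yields our main lower bound.

**Proposition 4.** *There is an absolute constant $c>0$ with the following property. If $D\ge8$ and $p\ge450D$, there is a set of at least*

$$
c\,p\,2^D\min\{D,\ \log p,\ p/D\}
$$

*points of $\{0,1\}^p$ which, for every $\gamma>0$ and every $\eta\in(0,1]$, is shattered by the MRCTs of depth $D$ and steepness $\gamma$ with all $|a_{jt}|\le\eta$ and $\mu_t=0$.*

*Proof.* The assumptions make $B=1$ admissible. Let $B^*$ be the largest admissible integer. Since $B^*+1$ violates (9), at least one of the following holds:

$$
D<2B^*+8,\qquad p<600(B^*+1)4^{B^*+1},\qquad p<600(B^*+1)D .
$$

These imply, respectively, $D<10B^*$, $\log p<15B^*$ and $p/D<1200B^*$. Hence

$$
B^*\ge\frac1{1200}\min\{D,\log p,p/D\}.
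\tag{11}
$$

Apply Proposition 3 with steepness $\gamma\eta$, and then Observation 1. The construction uses no intercepts. ∎

Some assumption of the form $p=\Omega(D)$ is necessary for a bound of order $p2^D$, because there are only $2^p$ binary points.

## 4. Upper bounds

We use Warren's theorem [17] in the form given in [18, Theorem 8.3]. If $P_1,\dots,P_m$ are real polynomials of degree at most $\ell$ in $W\le m$ variables, then the vector $(\mathbb 1_{P_i>0})_{i\le m}$ takes at most $2(2em\ell/W)^W$ values.

**Observation 4.** *Suppose that every vector in $\{0,1\}^m$ arises in this way from one of $\Gamma$ given $m$-tuples of polynomials of degree at most $\ell\ge1$ in $W$ variables. Then $m\le2W\log(8e\ell)+2\log\Gamma$.*

This is clear if $m<W$. Otherwise $u=m/W$ satisfies $2^u\le4e\ell\,\Gamma^{1/W}u$, and the claim follows from $u\le2\cdot2^{u/2}$.

### 4.1. Binary inputs

The following bound uses the exponential change of variables applied to two-layer networks in [19].

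**Proposition 5.** *On $\{0,1\}^p$, the MRCTs of depth $D$ with arbitrary steepness and at most $n_0$ nonzero coefficients $a_{jt}$ have VC dimension $O((n_0+2^D)(D+\log p))$. In particular, with no sparsity constraint it is $O(p2^D(D+\log p))$.*

*Proof.* We may assume that $n_0\le p|\tau_B|$. Fix $n_0$ positions outside which the coefficients vanish. There are $\Gamma\le(p2^D)^{n_0}$ choices.

Put $u_{jt}=e^{\gamma a_{jt}/p}$ and $u_{0t}=e^{-\gamma\mu_t}$. For a binary input, the probability of going left at $t$ is $m_t/(1+m_t)$, where $m_t=u_{0t}\prod_ju_{jt}^{x_j}$ is a monomial. Thus $f(\mathbf x)\prod_{t\in\tau_B}(1+m_t)$ has the sign of $f(\mathbf x)$. It is a polynomial of degree at most $(p+1)2^D$ in at most $n_0+2^{D+1}$ variables, including the leaf values. Observation 4 gives the result. ∎

**Proposition 6.** *Fix $\theta\ge1$. If $D\ge8$, $p\ge450D$ and $2^{D/\theta}\le p\le2^{\theta D}$, then for every $\gamma>0$ the VC dimension of $H_\gamma$ on $\{0,1\}^p$ is $\Theta(pD2^D)$. The constants depend only on $\theta$.*

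*Proof.* In this range $\log p=\Theta(D)$ and $p/D\ge2^{D/\theta}/D=\Omega(D)$. Apply Propositions 4 and 5. ∎

### 4.2. Shattering with a margin

The margin in Proposition 3 is doubly exponentially small in $B$, the number of labels per coefficient. We now show that this kind of dependence is necessary, even for real inputs.

**Proposition 7.** *Let $b\ge1$ and $\gamma_1=\max\{\gamma,1\}$. Any subset of $[0,1]^p$ shattered by $H_\gamma$ with margin $2^{-b}$ has $O(p2^D\log(2Db\gamma_1))$ points.*

*Proof.* We use Bernstein's approximation theorem [20, Theorem 8.2]. Suppose that a function is analytic and bounded by 1 inside the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. Then its Chebyshev truncation of degree $\ell$ has error at most $2\rho^{-\ell}/(\rho-1)$ on $[-1,1]$.

Apply this to $\tanh(\gamma_1v)$ with $\rho=1+1/(2\gamma_1)$. Inside the ellipse $|\operatorname{Im}(\gamma_1v)|\le1/2<\pi/4$, and therefore $|\tanh(\gamma_1v)|\le1$. The error is at most $4\gamma_12^{-\ell/(2\gamma_1)}$. For

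$$
\ell=\big\lceil2\gamma_1\big(b+\log(16D\gamma_1)\big)\big\rceil
$$

this is at most $\varepsilon'=2^{-b}/(4D)$. Rescaling the variable and dividing by $1+\varepsilon'$, we obtain a polynomial $T$ of degree at most $\ell$ with $|T|\le1$ and $|T-\tanh|\le2\varepsilon'$ on $[-\gamma_1,\gamma_1]$.

For $\mathbf x\in[0,1]^p$, the argument of $\tanh$ in (2) lies in this interval. Let $\tilde f_t$ be defined by (2) with $T$ in place of $\tanh$. The new recursion still takes convex combinations, and the original scores lie in $[-1,1]$. Hence

$$
|f_t-\tilde f_t|\le2\varepsilon'+\max\{|f_{t'}-\tilde f_{t'}|,\ |f_{t''}-\tilde f_{t''}|\}.
$$

At the root the error is at most $2D\varepsilon'<2^{-b}$, so the functions $\tilde f$ shatter the same set. For fixed $\mathbf x$, the value $\tilde f(\mathbf x)$ is a polynomial of degree at most $D\ell+1$ in at most $(p+2)2^D$ parameters. Observation 4 completes the proof. ∎

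**Proposition 8.** *Fix $\gamma>0$ and $\theta\ge1$. There is a constant $C_\gamma$ such that, whenever*

$$
D\ge8,\qquad 450D\log D\le p\le2^{\theta D},\qquad C_\gamma D\log p\le b\le p^\theta,
$$

*the largest set shattered by $H_\gamma$ with margin $2^{-b}$ has $\Theta(p2^D\log b)$ points. This holds both in $\{0,1\}^p$ and in $[0,1]^p$, with constants depending only on $\gamma$ and $\theta$.*

*Proof.* Choose $C'\ge1$, depending only on $\gamma$, so that $b_0\le C'(2^B+D)\log p$ in Proposition 3, and put $C_\gamma=4C'$. Since $b\ge D$, the upper bound follows from Proposition 7.

For the lower bound, let $b'=b/(2C'\log p)$, so that $b'\ge2D$. The integer $B=\min\{B^*,\lfloor\log b'\rfloor\}$ is admissible and gives $b_0\le b$. By (11), it suffices to show that each of $D$, $\log p$, $p/D$ and $\log b'$ is $\Omega(\log b)$.

The first two cases follow from $\log b\le\theta\log p\le\theta^2D$. If $p\le D^2$ then $p/D\ge450\log D\ge225\log p$, and otherwise $p/D\ge\sqrt p$. Finally, $b\le2C'\theta Db'\le C'\theta(b')^2$. ∎

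Proposition 7 also shows that, for fixed $\gamma$ and large $D$, shattering $\Omega(pD2^D)$ points of $[0,1]^p$ forces a margin of at most $2^{-2^{\Omega(D)}}$. In the range of Proposition 6, our construction achieves a margin of $2^{-2^{O(D)}}$.

### 4.3. Other splitting rules

Neither hard splits nor locally polynomial ones reach the order $pD2^D$. For hard splits this follows from a standard level-by-level count.

**Observation 5.** *Deterministic trees of depth $D$ with hyperplane splits in $\mathbb R^p$ have VC dimension less than $7(p+1)2^D$.*

Suppose that $m=u(p+1)2^D$ points are shattered. By Sauer's lemma, a node receiving $m_t$ points can split them in at most $(e(1+m_t/(p+1)))^{p+1}$ ways. The numbers $m_t$ on each level sum to $m$. By the arithmetic–geometric mean inequality, the level with $2^{D-h}$ nodes therefore has at most $(e(1+u2^h))^{(p+1)2^{D-h}}$ outcomes, given the levels above it. Multiplying over $h\in[D]$ and over the $2^{2^D}$ leaf labellings gives $u\le\log(1+u)+\log e+5/2$. Hence $u<7$.

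**Observation 6.** *Replace $F_\gamma$ by a distribution function that agrees near zero with a polynomial of degree at most $\ell\ge1$. If the parameters $a_{jt},\mu_t$ lie in a sufficiently small box around zero, the VC dimension on $[0,1]^p$ is $O(p2^D\log(2D\ell))$.*

Here the score is itself a polynomial of degree at most $D\ell+1$ in the parameters, so Observation 4 applies. This covers the uniform distribution and the smooth-step function of [21]. It also shows that Proposition 4 fails if the logistic function is replaced near zero by a Taylor polynomial of fixed order.

## 5. Sparsity penalties and neural networks

### 5.1. Approximate $l_0$ regularization

The local and global penalties proposed in [4] are

$$
\sum_{j=1}^p\sum_{t\in\tau_B}\big(1-e^{-\alpha|a_{jt}|}\big)
\qquad\text{and}\qquad
\sum_{j=1}^p\big(1-e^{-\alpha\max_t|a_{jt}|}\big).
$$

They are continuous at $\mathbf a=\mathbf 0$. So are the three other approximations tested in [4] and the penalties of [3].

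**Proposition 9.** *Let $\mathcal R$ be any penalty which is continuous at $\mathbf a=\mathbf 0$, and let $\beta>0$. The bounds of Propositions 4 and 6 hold, under the same assumptions on $D$ and $p$ and with the same constants, for the MRCTs satisfying $\mathcal R(\mathbf a)\le\mathcal R(\mathbf 0)+\beta$.*

*Proof.* The constraint is satisfied on some box $\|\mathbf a\|_\infty\le\eta$, and the set in Proposition 4 does not depend on $\eta$. Upper bounds pass to subclasses. ∎

For example, let $p=2^D$ with $D$ large, and consider binary inputs. By Proposition 5, allowing at most $2^D$ nonzero coefficients lowers the VC dimension from $\Theta(D4^D)$ to $O(D2^D)$. Any positive budget on the concave approximation leaves it at $\Theta(D4^D)$, however large $\alpha$ is.

### 5.2. Networks with one hidden layer

A variant of Proposition 1 improves the linear bound of [11] for networks with sufficiently many inputs.

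**Proposition 10.** *Let $n\ge20$ and $p\ge n\log n$. There is a set of at least $np\log n/640$ points of $\{0,1\}^p$ which, for every $\omega>0$, is shattered by the networks*

$$
\sum_{u=1}^nc_u\tanh(\mathbf w_u^T\mathbf x+w_{u0})
$$

*with all parameters in $[-\omega,\omega]$.*

*Proof.* We may assume that $\omega\le1/(2p)$, and we use the notation of Section 3.1. Let $B$ be the largest integer with $10B2^B\le n$. Then $L>n/40$, $B>(\log n)/8$ and $BL\le p/2$. With $J=p-BL$, the set $Y$ has the required size.

Call a function on $Y$ *$m$-approximable* if it is a pointwise limit of networks with $m$ units, hidden parameters in $[-\omega,\omega]$ and arbitrary output weights. If $v$ is linear and $\|\mathbf w\|_\infty<\omega$, a difference quotient shows that $v(\mathbf x)\tanh'(\mathbf w^T\mathbf x)$ is 2-approximable. A mixed second difference at $\omega/2$, where $\tanh''\ne0$, shows that a product of two linear functions is 4-approximable. On $Y$, every function of $(i,k)$ alone or of $j$ alone is linear.

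Fix a labelling $y$, and define $\Phi$ and $G_l$ by (4) and (5). The weights of $G_l$ are smaller than $\omega$ in absolute value, and $\tanh'=1-\tanh^2$. By Hermite interpolation, there are polynomials $\tilde V_i$ of degree less than $2d$ with

$$
\tilde V_i(\zeta_\sigma)=0,\qquad(1-\zeta_\sigma^2)\tilde V_i'(\zeta_\sigma)=\sigma_i\qquad\text{for all }\sigma .
$$

For each $l$, the function

$$
\frac{\tilde V_i(s_{kl})}{s_{kl}^2-1}\,(1-G_l^2)
=\frac{(1-\zeta_{lj}^2)\tilde V_i(s_{kl})}{(s_{kl}-\zeta_{lj})^2}
$$

is 2-approximable. It equals $y(i,l,j)/(s_{kl}-\zeta_{lj})$ plus a polynomial in $k$ of degree less than $2d$, whose coefficients depend on $i$, $l$ and $j$.

The sum of these $L$ functions therefore differs from $\Phi$ by $2Bd=2L$ terms, each the product of some $\mathbb 1_{i=i'}k^h$ with a function of $j$. Hence $\Phi$ is $10L$-approximable, and $10L\le n$. Since $Y$ is finite and $y\Phi>0$, some network with $n$ units has the correct signs. Multiplying its output weights by a small positive number brings them into $[-\omega,\omega]$. ∎

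For $p\le n^{O(1)}$, this matches the upper bound $O(W\log W)$ of [19] for such networks with $W$ weights and binary inputs.

## 6. Concluding remarks

We have shown that MRCTs can have superlinear VC dimension in every neighbourhood of the zero coefficient vector. When $\log p=\Theta(D)$, the lower bound of [4] on binary inputs can be improved by a factor of order $D$ and by no more. Neither the steepness nor a budget on a continuous penalty changes this order. In the range of Proposition 8 it is the margin that limits capacity, through the factor $\log\log(1/\varepsilon)$.

These results are asymptotic. We have not optimized the constants, and they give no numerical improvement at the depths $D\le3$ used in the experiments of [4]. They also concern what the model can represent. The trees we construct have class probabilities very close to $1/2$, and we do not claim that minimizing the expected misclassification error would produce them.

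Two gaps remain when no margin is imposed. On binary inputs, with fixed $\gamma$ and $p$ polynomial in $D$, say $p=D^2$, our bounds are $\Omega(p2^D\log D)$ and $O(pD2^D)$. By Proposition 7, improving the order of the lower bound would require margins smaller than $2^{-D^\theta}$ for every constant $\theta$. On real inputs, we have not improved the upper bound of [4].

## References

[1] M. I. Jordan, R. A. Jacobs, Hierarchical mixtures of experts and the EM algorithm, Neural Computation 6 (1994).

[2] R. Blanquero, E. Carrizosa, C. Molero-Río, D. Romero Morales, Optimal randomized classification trees, Computers & Operations Research 132 (2021).

[3] R. Blanquero, E. Carrizosa, C. Molero-Río, D. Romero Morales, Sparsity in optimal randomized classification trees, European Journal of Operational Research 284 (2020).

[4] E. Amaldi, A. Consolo, A. Manno, On multivariate randomized classification trees: $l_0$-based sparsity, VC dimension and decomposition methods, arXiv:2112.05239 (2021).

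[5] W. Jiang, The VC dimension for mixtures of binary classifiers, Neural Computation 12 (2000).

[6] M. Karpinski, A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, Journal of Computer and System Sciences 54 (1997).

[7] W. Maass, Neural nets with superlinear VC-dimension, Neural Computation 6 (1994).

[8] A. Sakurai, Tighter bounds of the VC-dimension of three-layer networks, Proceedings of the World Congress on Neural Networks, 1993.

[9] P. Koiran, E. D. Sontag, Neural networks with quadratic VC dimension, Journal of Computer and System Sciences 54 (1997).

[10] M. Csikós, N. H. Mustafa, A. Kupavskii, Tight lower bounds on the VC-dimension of geometric set systems, Journal of Machine Learning Research 20 (2019).

[11] W. S. Lee, P. L. Bartlett, R. C. Williamson, Lower bounds on the VC dimension of smoothly parameterized function classes, Neural Computation 7 (1995).

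[12] P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, IEEE Transactions on Information Theory 44 (1998).

[13] G. Vardi, O. Shamir, N. Srebro, The sample complexity of one-hidden-layer neural networks, arXiv:2202.06233 (2022).

[14] J. Li, D. Reichman, R. Williams, T. Wu, New gate, weight and wire complexity bounds for sigmoid neural networks, arXiv:2611.21910 (2026).

[15] P. L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Computation 10 (1998).

[16] O. T. Yıldız, VC-dimension of univariate decision trees, IEEE Transactions on Neural Networks and Learning Systems 26 (2015).

[17] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Transactions of the American Mathematical Society 133 (1968).

[18] M. Anthony, P. L. Bartlett, Neural Network Learning: Theoretical Foundations, Cambridge University Press, 1999.

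[19] P. L. Bartlett, R. C. Williamson, The VC dimension and pseudodimension of two-layer neural networks with discrete inputs, Neural Computation 8 (1996).

[20] L. N. Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.

[21] H. Hazimeh, N. Ponomareva, P. Mol, Z. Tan, R. Mazumder, The tree ensemble layer: differentiability meets conditional computation, arXiv:2002.07772 (2020).
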